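# FUNCTIONAL AGGREGATION VIA A NONNEGATIVE LOSS

Claude

*Autonomous unpublished manuscript*

Juditsky and Nemirovski proved that $M$ bounded functions can be aggregated from $N$ noisy observations with expected excess risk $O(\sqrt{\ln M/N})$, assuming of the centered noise only a finite variance. We give a short, self-contained proof of their theorem, including its sparsity assertion, with a smaller constant. Adding to the loss a term common to all candidates reduces the problem to lower tails of sums of nonnegative random variables. These are controlled by the inequality $\exp(-u)\le 1-u+u^2/2$, $u\ge0$. The proof uses no smoothness of norms, symmetrization or truncation. It also applies to noise of infinite variance.

## 1. Introduction.

Suppose that an unknown Borel function $f\colon\mathbf R^d\to\mathbf R$ is to be estimated from the sample

$$(x_t,\ y_t=f(x_t)+e_t),\qquad t=1,\dots,N. \tag{1}$$

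The pairs $(x_t,e_t)$ are independent, every $x_t$ has the same unknown distribution $\mu$, and

$$E\{e_t\mid x_t\}=0,\qquad E\{e_t^2\}\le\sigma^2<\infty. \tag{2}$$

This includes the model of [7], where the errors are independent of the design.

FUNCTIONAL AGGREGATION PROBLEM. We are given Borel functions $f_1,\dots,f_M$ and a nonempty compact subset $\Lambda$ of the unit $\|\cdot\|_1$-ball of $\mathbf R^M$. All of $f,f_1,\dots,f_M$ are bounded in absolute value by $L>0$. Put

$$f_\lambda=\sum_{i=1}^M\lambda^if_i,\qquad \psi(\lambda)=\int(f-f_\lambda)^2\,d\mu,$$

and let $\lambda^*$ minimize $\psi$ on $\Lambda$. The task is to compute from (1) a point $\lambda_N\in\Lambda$ whose risk is close to $\psi(\lambda^*)$.

For bounded responses, excess risk of order $\sqrt{\ln M/N}$ was obtained by Lee, Bartlett and Williamson [9]. Juditsky and Nemirovski removed the boundedness assumption. Their main theorem ([7], Theorem 1.2, called Theorem 1.1 in the text of that paper) provides, for convex $\Lambda$ and $M>2$, an estimator with

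$$E\{\psi(\lambda_N)\}-\psi(\lambda^*)\le 8\sqrt{2e\ln M}\,L(2L+\sigma)N^{-1/2}. \tag{3}$$

It further asserts that $N+1$ nonzero coefficients suffice when $\Lambda$ is one of the sets

$$\{\|\lambda\|_1\le1\},\qquad \{\|\lambda\|_1\le1,\ \lambda\ge0\},\qquad \{\|\lambda\|_1=1,\ \lambda\ge0\}. \tag{4}$$

The difficulty in (3) is to obtain a logarithmic dependence on $M$ from errors without exponential moments. In [7] this is achieved by what is now called *Nemirovski's inequality*, a bound on the maximum norm of a sum of independent random vectors. Greenshtein and Ritov [5] apply the same inequality to linear prediction. Dümbgen, van de Geer, Veraar and Wellner [4] present three proofs of it: by smoothness of a norm, by symmetrization and by truncation. The recursive aggregation methods of [7], Section 4, and of [6] also rest on the smoothness of a potential function.

Other arguments require stronger assumptions. Chatterjee's short proof [3] treats Gaussian errors when $\Lambda$ is a ball and $f$ is itself one of the $f_\lambda$. Tsybakov [11] and Lecué [8] obtain the optimal rate of convex aggregation, which is better than (3) when $M$ is not much larger than $\sqrt N$, for Gaussian errors and for bounded responses, respectively.

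We use the least squares estimator, as in Section 2 of [7], and fix a rule for breaking ties. Let

$$Q(\lambda)=\sum_{t=1}^N\big(y_t-f_\lambda(x_t)\big)^2,$$

and let $\lambda_N$ be the *lexicographically first* minimizer of $Q$ on $\Lambda$. That is, among the minimizers we keep those with the smallest first coordinate, among these the ones with the smallest second coordinate, and so on. By compactness exactly one point remains. The rule uses neither $L$ nor $\sigma$.

THEOREM 1.1. *For all $M,N\ge1$,*

$$E\{\psi(\lambda_N)\}-\psi(\lambda^*)\le 4L(3L+2\sigma)\sqrt{\frac{\ln(2M)}{N}}. \tag{5}$$

*If $\Lambda$ is one of the sets* (4), *then $\lambda_N$ has at most $N+1$ nonzero entries.*

Since $4(3L+2\sigma)\le8(2L+\sigma)$, and $\ln(2M)\le2\ln M$ for $M\ge2$, the bound (5) is smaller than (3) by a factor of at least $\sqrt e$. Theorem 1.1 therefore contains the theorem of [7] in full.

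The contribution of this paper is the proof. The table lists what each approach needs once the problem has been reduced to finitely many sums. For the earlier approaches it counts only what is needed for a first-moment bound, although [4] proves more.

| Approach | Ingredients |
|---|---|
| Smoothness ([7]; [4], Section 2) | A smooth substitute for the maximum; a bound on its Hessian; induction over partial sums |
| Symmetrization ([4], Section 3) | A second sample and random signs; a conditional exponential bound; Jensen's inequality for the maximum; removal of the conditioning |
| Truncation ([4], Section 4) | A truncation level and recentering; Bernstein's exponential bound; Jensen's inequality for the maximum; a bound on the remainder |
| This paper | A shift of the loss; an exponential bound from the scalar Taylor formula; Jensen's inequality for the maximum |

The individual tools are known. The reduction to $O(M^2)$ sums is that of [7], written in terms of pairs of functions. The exponential bound for nonnegative summands is the one behind Maurer's inequality [10], and the passage from it to an expected maximum is standard (see, e.g., the appendix of [3]). Translating losses to give them a common sign is a familiar device in prediction with expert advice ([2], Section 2.3). Sparsity comes from the perturbation argument of Carathéodory's theorem, which also underlies Proposition 2.1 of [7]. What we have not seen elsewhere is the use of such a translation to dispense with Nemirovski's inequality in the analysis of least squares. None of the cited results is assumed below.

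Section 2 proves Theorem 1.1, and Section 3 applies the same proof to errors of infinite variance. Coordinates of vectors are denoted by superscripts.

## 2. Functional aggregation: the nonnegative loss approach.

Least squares is misled when some candidate has an unusually *small* empirical loss. An unusually large loss matters only at the fixed point $\lambda^*$, where the fluctuation has mean zero. We therefore need only lower tails, and these are light for nonnegative variables with a finite second moment.

The loss $y^2-2yf_\lambda+f_\lambda^2$ is nonnegative, but the term $y^2$ may make its second moment infinite. This term has no influence on the minimizer, so we replace it with $L(L+2|y|)$. The replacement is large enough to keep the loss nonnegative and small enough to be square integrable.

THEOREM 2.1. *Every measurable choice $\lambda_N$ of a minimizer of $Q$ on $\Lambda$ satisfies* (5).

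PROOF. For nonrandom Borel functions $g,h$ with values in $[-L,L]$, set

$$w_t(g,h)=L(L+2|y_t|)+g(x_t)\big(h(x_t)-2y_t\big),$$

$$D(g,h)=\sum_{t=1}^N\big[E\{w_t(g,h)\}-w_t(g,h)\big].$$

The first term of $w_t$ dominates the absolute value of the second, and $|y_t|\le L+|e_t|$. Hence

$$0\le w_t\le2L(3L+2|e_t|),\qquad E\{w_t^2\}\le V^2,\quad\text{where } V=2L(3L+2\sigma). \tag{6}$$

*Step 1.* Let $G=\{\pm f_1,\dots,\pm f_M\}$ and $D^*=\max_{g,h\in G}D(g,h)$. For $\lambda\in\Lambda$ the function $f_\lambda$ is a convex combination of elements of $G$, and $D$ is affine in each argument. Thus $D(f_\lambda,f_\lambda)\le D^*$ for all $\lambda\in\Lambda$.

Up to additive terms free of $\lambda$, the sum $\sum_tw_t(f_\lambda,f_\lambda)$ equals $Q(\lambda)$, and its expectation equals $N\psi(\lambda)$, because $E\{y_t\mid x_t\}=f(x_t)$. Consequently, for all $\lambda\in\Lambda$,

$$N[\psi(\lambda)-\psi(\lambda^*)]=Q(\lambda)-Q(\lambda^*)+D(f_\lambda,f_\lambda)-D(f_{\lambda^*},f_{\lambda^*}).$$

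At $\lambda=\lambda_N$ the right-hand side is at most $D^*-D(f_{\lambda^*},f_{\lambda^*})$. The last term has mean zero, so

$$E\{\psi(\lambda_N)\}-\psi(\lambda^*)\le N^{-1}E\{D^*\}. \tag{7}$$

*Step 2.* Fix $g,h\in G$ and $s>0$. Since $\exp(-u)\le1-u+u^2/2$ for $u\ge0$, (6) gives

$$E\{\exp(-sw_t)\}\le1-sE\{w_t\}+s^2V^2/2\le\exp\big(-sE\{w_t\}+s^2V^2/2\big). \tag{8}$$

By independence, $E\{\exp(sD(g,h))\}\le\exp(Ns^2V^2/2)$. Jensen's inequality now yields

$$\exp\big(sE\{D^*\}\big)\le E\{\exp(sD^*)\}\le\sum_{g,h\in G}E\{\exp(sD(g,h))\}\le(2M)^2\exp(Ns^2V^2/2).$$

Taking logarithms and choosing $s=2V^{-1}\sqrt{\ln(2M)/N}$, we obtain

$$N^{-1}E\{D^*\}\le\frac{2\ln(2M)}{Ns}+\frac{sV^2}{2}=2V\sqrt{\frac{\ln(2M)}{N}}. \tag{9}$$

Together with (7), this is (5). □

### 2.1. *Concentration.*

Our rule for breaking ties already produces a sparse estimator.

PROPOSITION 2.1. *If $\Lambda$ is one of the sets* (4), *the lexicographically first minimizer $\lambda_N$ has at most $N+1$ nonzero entries.*

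PROOF. Suppose that its support $I$ has more than $N+1$ elements. Then the $N+1$ homogeneous linear equations

$$f_\delta(x_1)=\dots=f_\delta(x_N)=0,\qquad \sum_{i\in I}\operatorname{sign}(\lambda_N^i)\,\delta^i=0$$

have a solution $\delta\ne0$ supported on $I$. For small $\varepsilon>0$ the vectors $\lambda_N\pm\varepsilon\delta$ have the same signs, the same $\|\cdot\|_1$-norm and the same value of $Q$ as $\lambda_N$. Both are therefore minimizers of $Q$ on $\Lambda$. One of them precedes $\lambda_N$ lexicographically, a contradiction. □

For completeness we check that this minimizer is a measurable function of the sample. By compactness,

$$\lambda_N^i=\lim_{k\to\infty}\ \min_{\lambda\in\Lambda}\Big\{\lambda^i+k\Big[Q(\lambda)-\min_\Lambda Q+\sum_{j<i}|\lambda^j-\lambda_N^j|\Big]\Big\}.$$

Each minimum equals the infimum over a fixed countable dense subset of $\Lambda$, so measurability follows by induction on $i$. Theorem 2.1 and Proposition 2.1 thus prove Theorem 1.1.

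## 3. Application: errors of infinite variance.

The second moment of the errors was used only in the bound on $E\{w_t^2\}$ that enters (8). Changing the scalar inequality there gives the following extension. Terms of the same form occur in maximal inequalities for $p\ge2$; see [1].

PROPOSITION 3.1. *Let $1<p\le2$ and $q=p/(p-1)$. If the variance bound in* (2) *is replaced with $E\{|e_t|^p\}\le\sigma^p$, the same estimator satisfies*

$$E\{\psi(\lambda_N)\}-\psi(\lambda^*)\le2L(3L+2\sigma)\left(\frac{2q\ln(2M)}{N}\right)^{1/q}.$$

PROOF. The pointwise bound in (6) now gives $E\{w_t^p\}\le V^p$. Step 1 requires only that the $w_t$ be integrable, so (7) remains valid. Integrating $1-\exp(-v)\le\min\{1,v\}\le v^{p-1}$ over $[0,u]$, we get

$$\exp(-u)\le1-u+u^p/p,\qquad u\ge0.$$

Hence (8) holds with $s^pV^p/p$ in place of $s^2V^2/2$, and the argument leading to (9) gives, for every $s>0$,

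$$N^{-1}E\{D^*\}\le\frac as+\frac{s^{p-1}V^p}{p},\qquad a=\frac{2\ln(2M)}{N}.$$

For $s=(qa)^{1/p}/V$ the right-hand side equals $V(qa)^{1/q}$. □
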